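\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, amsthm, parskip, fullpage, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Genealogical processes of non-neutral population models:\\ a four-lineage criterion and the threshold for rapid mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the genealogies of a non-neutral particle system, conditioned on particle locations and started from arbitrary particles, to converge to the Kingman coalescent: the first merger among four lineages must be asymptotically a uniformly chosen pair.
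This condition replaces the five hypotheses of a theorem of Koskela, Jenkins, Johansen and Span\`o, and yields one timescale for all samples together with an error bound.
We use it to determine how rapid mutation has to be.
With $N$ particles, bounded fitness ratios and mutation rate $\mu$, the Kingman limit holds when $N^{2/3}\mu\to\infty$.
This covers multinomial resampling and, under a non-degeneracy condition, shuffled residual, stratified and systematic resampling.
For every $c>0$, the limit can fail at $\mu=cN^{-2/3}$ in a Wright--Fisher model with three alleles.
\end{abstract}

\section{Introduction}

Brown, Jenkins, Johansen, Koskela and Span\`o have studied the genealogies of particle systems which model both natural selection and sequential Monte Carlo (SMC) algorithms \cite{KJJS20,BJJK21,BJJK23}.
After Rubenthaler observed that those arguments do not cover hereditary fitness, Koskela, Jenkins, Johansen and Span\`o \cite{KJJS} proved a corrected theorem by conditioning on all particle locations.
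It gives a Kingman limit under five hypotheses, imposed for every sample size, on a timescale which depends on the sample and is restarted at each merger.
They verify the hypotheses for multinomial and shuffled stratified resampling, with mixing constants independent of the population size, and conjecture that systematic resampling can be treated as well.
In this article we replace the five hypotheses with one necessary and sufficient condition, prove the conjectured extension, and find the slowest mutation rate which guarantees the limit.

We use the model of \cite{KJJS}.
Generations $k=0,1,2,\ldots$ are counted backwards from the present.
Generation $k$ consists of $N$ particles with locations $X_k=(X_k(1),\ldots,X_k(N))$ in a Polish space.
Particle $i\in[N]:=\{1,\ldots,N\}$ of generation $k-1$ has parent $a_k(i)$ in generation $k$.
A resampling scheme draws the map $a_k$ given $X_k$, with marginals
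\[
\bbP(a_k(i)=m\mid X_k)=w_k(m):=\frac{g_k(X_k(m))}{\sum_{v}g_k(X_k(v))},
\]
where $g_k>0$ is a fitness function.
The locations $X_{k-1}(i)$ are then drawn independently from $M_k(X_k(a_k(i)),\cdot)$, where $M_k$ is a mutation kernel.
All of these ingredients may depend on $N$.
Given $\bfX:=(X_k)_{k\ge0}$, the maps $a_1,a_2,\ldots$ are independent.
This independence is the only feature of the model used in Theorem~\ref{thm:main}.

Let $[N]^n_d$ be the set of $n$-tuples of distinct labels.
For $j\ge0$ and $\ell\in[N]^n_d$, let $\bbP^{\bfX}_{j,\ell}$ be the conditional law of the lineages $a_k\circ\cdots\circ a_{j+1}(\ell^i)$, $k\geq j$, $i\in[n]$.
Their genealogy $\bar G_k$ is the partition of $[n]$ which groups lineages with the same label in generation $k$.
We write $\xi\prec\eta$ if $\eta$ arises from $\xi$ by merging two blocks.
In the Kingman $n$-coalescent \cite{K82}, each such transition has rate one.

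For neutral exchangeable populations, a condition on three lineages is necessary and sufficient for a Kingman limit \cite{M00}.
Remark~2 of \cite{KJJS} explains that its consequences rest on a transition formula which is unavailable under selection.
Theorem~\ref{thm:main} is a non-neutral substitute.
It needs no transition formula and makes no assumption about when mergers happen.
Four lineages are needed in general, and three suffice for multinomial resampling.

Kingman limits also arise for random walks which mix before they meet \cite{O13}, and for structured populations with fast migration \cite{H11}, including in a stationary random environment \cite{SJV10}.
Conditioning on allele frequencies is a standard device in population genetics \cite{BES04}.
Since selection shapes genealogies when the mutation rate $\mu$ is of order $1/N$ \cite{KN97}, one might expect $N\mu\to\infty$ to be the right meaning of rapid mutation.
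Theorems~\ref{thm:schemes} and~\ref{thm:sharp} show that, when fitness may vary in time, the right condition is $N\mu^{3/2}\to\infty$.
To handle schemes with dependent parent choices, we borrow the ``clones'' argument of Feldman, McMillan and Talwar \cite{FMT} from differential privacy.

\section{A four-lineage convergence theorem}

For $I\subseteq[n]$, let $T_I$ be the first generation in which two of the lineages in $I$ coincide, and let $T:=T_{[n]}$.
For a pair $e\subseteq[n]$, let $A_e$ be the event that $T<\infty$ and that $e$ is the only non-singleton block of $\bar G_T$.
Define
\[
\eps_n:=1-\binom n2\inf_{j\ge0,\ \ell\in[N]^n_d}\bbP^{\bfX}_{j,\ell}(A_{12})\in[0,1].
\]
Our timescale is built from one reference pair.
For $\ell\in[N]^2_d$ and $j\le k$, let
\begin{gather*}
u_\ell(j,k):=\bbP^{\bfX}_{j,\ell}(T>k),\qquad H(k):=-\log u_{(1,2)}(0,k),\\
\theta(j;t):=\sup\{k\ge j:H(k)-H(j)\le t\}.
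\end{gather*}
In degenerate cases we set $\infty-\infty=0$ and $\bar G_\infty=\lim_k\bar G_k$.

Let $\boldsymbol\xi=(\xi_n\prec\cdots\prec\xi_1)$ range over the chains of partitions leading from $n$ singletons to one block.
When the genealogy visits every element of $\boldsymbol\xi$, let $\Delta_b$ be the increase of $H$ between its entry into $\xi_b$ and its entry into $\xi_{b-1}$.
We measure the distance from the Kingman coalescent by
\[
D_n:=\sup_{j,\ell}\ \sup_{t_2,\ldots,t_n\in[0,\infty]}\ \sum_{\boldsymbol\xi}\Bigg|\bbP^{\bfX}_{j,\ell}(\boldsymbol\xi\text{ is visited},\ \Delta_b\le t_b\text{ for all }b)-\prod_{b=2}^n\frac{1-e^{-\binom b2t_b}}{\binom b2}\Bigg|.
\]

For comparison, the timescale of \cite{KJJS} is
\begin{equation}\label{eq:tau}
c(k):=\binom n2^{-1}\bbP^{\bfX}_{j,\ell}(T=k\mid T\ge k),\qquad \tau(t):=\min\Big\{s\ge j:\sum_{k=j+1}^sc(k)\ge t\Big\}
\end{equation}
until the first merger, after which it is restarted from the current generation and labels.
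We call this the \emph{restarted timescale}, and take right-continuous versions of all paths.

A \emph{starting sequence} is a $\sigma(\bfX)$-measurable choice of $(j,\ell)$ for each $N$.
A \emph{time change} is a non-decreasing, possibly random, map from $[0,\infty)$ to generations.
\emph{Quenched convergence} means that the conditional law given $\bfX$ converges in probability, weakly for the Skorokhod $J_1$ topology.
It implies weak convergence of the unconditional law.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for $N\ge4$ and $2\le n\le N$, almost surely
\begin{equation}\label{eq:main}
D_n\le Cn^3\big(\sqrt{\eps_4}+1/N\big)\qquad\text{and}\qquad \eps_4\le6D_4 .
\end{equation}
Moreover, the following are equivalent as $N\to\infty$.
\begin{enumerate}
\item[(a)] $\eps_4\to0$ in probability.
\item[(b)] For every $n$ and every starting sequence, $(\bar G_{\theta(j;t)})_{t\ge0}$ has the Kingman $n$-coalescent as its quenched limit.
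\item[(c)] For $n=4$ and every starting sequence, the same is true under some time change.
\end{enumerate}
When they hold, (b) also holds on the restarted timescale.
\end{thm}

Theorem~1 of \cite{KJJS} concludes unconditional convergence on the restarted timescale.
Three of its hypotheses, numbered (3)--(5) there, say that $c(k)$ is small.
The other two, (6) and (7), require that for every $n$ and $t>0$,
\begin{equation}\label{eq:old}
r(t):=\frac{\bbP^{\bfX}_{j,\ell}(A_{12},\,T=\tau(t)\mid T\ge\tau(t))}{c(\tau(t))}\to1,\qquad\bbP(\tau(t)=\infty)\to0 .
\end{equation}
The proof in \cite{KJJS} applies its hypotheses in merger generations, which are random and grow with $N$.
We therefore read them along starting sequences; Remark~\ref{rem:fixed} shows that fixed $j$ would not suffice.
The next result shows that Theorem~\ref{thm:main} contains that theorem, and that hypotheses (3)--(5) there are redundant.

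\begin{prop}\label{prop:old}
If \eqref{eq:old} holds in probability for $n=4$, for each fixed $t>0$ and each starting sequence, then (a) holds.
\end{prop}

\begin{rem}
The square root in \eqref{eq:main} cannot be improved.
Call a map a \emph{Moran step} if it sends a uniformly chosen label to a uniformly chosen other label and fixes the rest.
Let $a_1$ have independent entries, uniform on a random $m$-element subset of $[N]$, and let all other maps be Moran steps.
Then $\eps_4=O(m^{-2})$.
The merger time of a pair has an atom of mass $1/m$, so $D_2\ge1/(2m)$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~1 shows that the first merger is nearly a uniform pair, nearly independent of its time.
Part~2 shows that all pairs merge according to the clock $H$.
Part~3 identifies the holding times, and Part~4 assembles the process.

We fix $\bfX$, abbreviate $\bbP^{\bfX}_{j,\ell}$ to $P$ with expectation $E$, and put $B:=\binom n2$.
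Under $P$, the vector of labels is a time-inhomogeneous Markov chain.
All constants are absolute.

\textbf{Part 1.}
The infimum defining $\eps_n$ includes all orderings of $\ell$, so $P(A_e)\ge(1-\eps_n)/B$ for every pair $e$.
These events are disjoint, whence
\begin{equation}\label{eq:basic}
|P(A_e)-P(A_f)|\le\eps_n,\qquad P(A_e)\le B^{-1}+\eps_n,\qquad P\Big(\bigcap_eA_e^c\Big)\le\eps_n .
\end{equation}

Let $p=(1-\eps_3)/3$, and add a fourth lineage to an arbitrary triple.
If the first merger among the four is exactly $\{1,2\}$, then $A_{12}$ holds for the triple.
If it is exactly $\{i,4\}$ for some $i\leq 3$, the triple starts afresh from distinct labels.
Thus $p\ge(1-\eps_4)(1+3p)/6$, which gives $\eps_3\le2\eps_4$.
Put
\[
\eps:=\max\{\eps_3,\eps_4\}\le2\eps_4,\qquad\delta:=\sqrt\eps+1/N.
\]
Since $D_n\le2$, we may assume that $n^3\delta$ is below a small constant.
In particular, $B\eps\le\delta$.

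For distinct pairs $e,f$, let $I=e\cup f$, which has three or four elements.
If $T_e=T_f=T<\infty$, the first merger within $I$ is not that of a single pair.
So \eqref{eq:basic} gives
\begin{equation}\label{eq:ties}
P(T_e=T_f=T<\infty)\le\eps .
\end{equation}
Let $A^I_e$ be the event $A_e$ for the subsample $I$.
Apply the strong Markov property at $T\wedge k\le T_I$.
On $\{T_I>T\wedge k\}$, the conditional probabilities of $A_e^I$ and $A_f^I$ differ by at most $\eps$, and so do their unconditional probabilities.
Therefore
\begin{equation}\label{eq:stop}
|P(A^I_e,\,T_I=T\le k)-P(A^I_f,\,T_I=T\le k)|\le2\eps .
\end{equation}
The first event in \eqref{eq:stop} contains $A_e\cap\{T\le k\}$, and by \eqref{eq:ties} exceeds it by probability at most $(B-1)\eps$.
The same holds for $f$.
Also by \eqref{eq:ties}, the probability that $T<\infty$ but no $A_e$ occurs is at most $\binom B2\eps$.
Averaging over $f$ yields
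\begin{equation}\label{eq:indep}
|P(A_e,\,T\le k)-B^{-1}P(T\le k)|\le2B\eps\qquad\text{for all }k.
\end{equation}
The level sets of a monotone function $\varphi:\{j,\ldots,k\}\to[0,1]$ are intervals.
Integrating over levels, we obtain
\begin{equation}\label{eq:mono}
\big|E[(\one_{A_e}-B^{-1})\varphi(T);\,T\le k]\big|\le4B\eps .
\end{equation}

\textbf{Part 2.}
Define
\[
\bar u(j,k):=\max_\ell u_\ell(j,k),\qquad\omega:=\sup_{j\le k}\max_{\ell,\ell'}|u_\ell(j,k)-u_{\ell'}(j,k)|.
\]
By the Markov property, $\bar u(j,k)$ is non-decreasing in $j$.
Start three lineages from labels $x,y,z$ in generation $j$.
Then
\[
u_{(x,y)}(j,k)-u_{(x,z)}(j,k)=P(T_{13}\le k<T_{12})-P(T_{12}\le k<T_{13}).
\]
The first event on the right occurs exactly when $A_{13}$ holds, $T\le k$, and the two remaining lineages stay apart up to generation $k$.
The second has the same description with $A_{12}$.
By \eqref{eq:mono} and \eqref{eq:basic}, the difference is at most
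\[
E[(\one_{A_{13}}-\one_{A_{12}})\bar u(T,k);\,T\le k]+\omega P(A_{12})\le\frac\omega3+25\eps .
\]
Any unordered pair of labels can be turned into any other by two such replacements.
Hence $\omega\le2\omega/3+50\eps$, that is,
\begin{equation}\label{eq:omega}
\omega\le150\eps .
\end{equation}

Next, let $W$ be the fraction of labels $y\ne1$ with $a_k(y)=a_k(1)$.
Three given lineages all merge in one step with probability at most $\eps$, so
\[
(EW)^2\le EW^2\le\eps+\frac{EW}{N-1}.
\]
Thus $EW\le2\delta$, and some pair merges in generation $k$ with probability at most $2\delta$.
By \eqref{eq:omega},
\begin{equation}\label{eq:atoms}
1-u_\ell(k-1,k)\le C\delta\qquad\text{for all }k,\ell .
\end{equation}
Every pair, from every generation, eventually merges with probability at least $(1-\eps)/3$.
Hence $u_\ell(j,\infty)\le u_\ell(j,k)(2+\eps)/3$ for all $k$, which forces $u_\ell(j,\infty)=0$.

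Finally, $u_{(1,2)}(0,k)/u_{(1,2)}(0,j)$ is a weighted average of the numbers $u_\ell(j,k)$.
It follows that $H$ is finite and tends to infinity, and that
\begin{equation}\label{eq:clock}
H(k)-H(k-1)\le C\delta,\qquad|u_\ell(j,k)-e^{-(H(k)-H(j))}|\le150\eps .
\end{equation}
We note for later that, apart from the bound $\eps_3\le 2\eps_4$, this part uses Part~1 only for $n=3$.
It therefore holds with $\eps_3$ in place of $\eps$.

\textbf{Part 3.}
For $n$ lineages, put $\Delta:=H(T)-H(j)$ and $U(t):=P(\Delta>t)$.
Fix $t\geq0$ and let $k=\theta(j;t)$.
Then $\{T\le k\}=\{\Delta\le t\}$, and $H(k)-H(j)\in[t-C\delta,t]$.
We decompose the event $\{T_{12}>k\}$ at time $T$ and apply \eqref{eq:clock} to both sides:
\[
e^{-t}=U(t)+E[e^{\Delta-t};\,\Delta\le t,\ T_{12}>T]+O(\delta).
\]
By \eqref{eq:ties}, the events $\{T_{12}>T\}$ and $A_{12}^c$ differ by probability at most $B\eps$.
So \eqref{eq:mono} gives
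\[
e^{-t}=U(t)+(1-B^{-1})E[e^{\Delta-t};\,\Delta\le t]+O(\delta).
\]
With $V(t):=\int_0^te^{s-t}U(s)\,ds$, the last expectation equals $e^{-t}+V(t)-U(t)$.
Therefore, uniformly in $t$,
\[
U(t)+(B-1)V(t)=e^{-t}+O(B\delta).
\]
The function $e^{-Bt}$ solves this equation without error.
Let $\tilde U$ and $\tilde V$ be the deviations of $U$ and $V$ from that solution.
Then $\tilde V(0)=0$ and $\tilde V'=\tilde U-\tilde V$ almost everywhere, so $\tilde V'+B\tilde V=O(B\delta)$.
This gives $\tilde V=O(\delta)$, and then
\begin{equation}\label{eq:exp}
|U(t)-e^{-Bt}|\le CB\delta .
\end{equation}
Combining this with \eqref{eq:indep},
\begin{equation}\label{eq:onestep}
\sum_e\big|P(A_e,\,\Delta\le t)-B^{-1}(1-e^{-Bt})\big|\le CB\delta\qquad\text{for all }t\in[0,\infty].
\end{equation}

\textbf{Part 4.}
On $A_e$, the remaining $n-1$ lineages start afresh in generation $T$.
Replacing their conditional law by the Kingman law changes the sum defining $D_n$ by at most $D_{n-1}$, where $D_1=0$.
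What remains is bounded by \eqref{eq:onestep}.
Thus $D_n\le D_{n-1}+Cn^2\delta$, which proves the first inequality in \eqref{eq:main}.
The second follows by taking every $t_b=\infty$.

Under (a), the bound \eqref{eq:main} gives joint quenched convergence of the chain of partitions and of $(\Delta_b)$ to the jump chain and holding times of the Kingman coalescent.
The $\Delta_b$ are the holding times of $\bar G_{\theta(j;\cdot)}$.
A path depends $J_1$-continuously on its holding times when these are positive, so (b) follows.
Clearly (b) implies (c).

Assume (c), and choose a starting sequence which attains the infimum in $\eps_4$ to within $1/N$.
If the time-changed genealogy visits $\{\{1,2\},\{3\},\{4\}\}$, then $A_{12}$ holds.
The paths visiting this partition form an open set, of probability $1/6$ under the Kingman law.
Hence (a) holds.

It remains to treat the restarted timescale, on which the first holding time is $\Delta':=\sum_{j<k<T}c(k)$.
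By \eqref{eq:atoms}, $c(k)\le C\delta$.
Thus, for all $k$,
\[
-\log P(T>k)=(1+O(B\delta))\,B\sum_{j<i\le k}c(i).
\]
By \eqref{eq:exp} and its left limits, we also have $P(T>k)=e^{-B(H(k)-H(j))}+O(B\delta)$.
Evaluating both expressions at $k=T$ gives $e^{-B\Delta'}=e^{-B\Delta}+O(B\delta)$.
Since $\Delta$ is tight under (a), $\Delta'-\Delta\to0$ in probability.
The estimates are uniform in $(j,\ell)$, so they apply to each later holding time too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Choose a starting sequence which attains the infimum in $\eps_4$ to within $1/N$.
The set $\{t:\tau(t)=k\}$ has length $c(k)\le1/6$.
On $\{\tau(t)<\infty\}$ we have $r(t)\le6$, $P(T\ge\tau(t))\le e^{1-6t}$ and $P(T=\infty)\le e^{-6t}$.
Summing over the value of $T$ gives
\[
\Big|P(A_{12})-\frac16P(T<\infty)\Big|\le\int_0^\infty e^{1-6t}\,|r(t)-1|\,\one_{\{\tau(t)<\infty\}}\,dt .
\]
The right-hand side tends to zero in mean by dominated convergence.
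The second condition in \eqref{eq:old} gives $P(T=\infty)\to0$ in probability.
\end{proof}

\section{Results for particular resampling schemes}

We now assume that the kernels have densities with respect to some reference measure, and that
\begin{equation}\label{eq:mix}
M_k(x,y)\ge\mu M_k(x',y)>0,\qquad g_k(x)\le\gamma\, g_k(x')\qquad\text{for all }k,x,x',y.
\end{equation}
We call $\mu=\mu_N$ the mutation rate: on a finite type space, the first condition holds if every type mutates to every type with probability at least $\mu$.
The assumptions of \cite[Propositions 1 and 3]{KJJS} imply \eqref{eq:mix} with $\mu$ and $\gamma$ independent of $N$.
The proofs for this section are in Appendix~\ref{app:proofs}.

\subsection{Stratified, systematic and other shuffled schemes}

Call a scheme \emph{$\kappa$-shuffled} if $a_k$ is produced from $X_k$ as follows.
\begin{enumerate}
\item Draw an $N\times N$ stochastic matrix $\rho_k$, with law depending only on $X_k$, whose column sums are at most $\kappa$.
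\item Let each \emph{slot} $s\in[N]$ independently choose a parent $b_k(s)\sim\rho_k(s,\cdot)$.
\item Draw a uniform permutation $\sigma_k$, and set $a_k=b_k\circ\sigma_k$.
\end{enumerate}
Necessarily $\kappa\ge1$.
The last step is the shuffle used for stratified resampling in \cite{KJJS}.
Multinomial, residual and stratified resampling have column sums $Nw_k(m)\le\gamma$.
For stochastic roundings, including systematic resampling, take the rows to be point masses at the selected parents; then $\kappa=\lceil\gamma\rceil$.

Low-variance schemes may produce no mergers at all when weights are equal.
To exclude this, we assume that there are deterministic integers $K_N$ with
\begin{equation}\label{eq:horizon}
\bbP(\text{particles 1 and 2 of generation 0 have the same ancestor in generation }K_N)\to1 .
\end{equation}

\begin{thm}\label{thm:schemes}
Consider a $\kappa$-shuffled scheme satisfying \eqref{eq:mix} and \eqref{eq:horizon}.
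Suppose that
\[
N\mu^{3/2}/\kappa\to\infty\qquad\text{and}\qquad\log K_N=o(N\mu).
\]
Then the genealogy of any $n$ particles of generation $0$ has the Kingman $n$-coalescent as its quenched limit, both on the timescale $\theta(0;\cdot)$ and on the restarted timescale.
The restriction on $K_N$ can be dropped if $N\mu^{7/2}/\kappa\to\infty$.
\end{thm}

The next result derives \eqref{eq:horizon} from the weight condition of \cite[Proposition 3]{KJJS}, taken uniformly over generations.

\begin{prop}\label{prop:horizon}
Consider a $\kappa$-shuffled scheme satisfying \eqref{eq:mix} with $N\mu^{3/2}\ge1$.
If $v_N>0$ and $\inf_k\bbP(\max_mw_k(m)>1/N+v_N)\to1$, then \eqref{eq:horizon} holds with $K_N=\lceil N^6/v_N\rceil$.
\end{prop}

For fixed $\mu$ and $\gamma$, any $v_N>0$ is allowed.
This gives the extension conjectured in \cite[Section 3.3]{KJJS}, for every shuffled stochastic rounding.
For fixed $\gamma$ and $N^{2/3}\mu\to\infty$, it is enough that $v_N\ge\exp(-N^{1/3})$.
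We make no claim about these schemes without the shuffle.

\subsection{Multinomial resampling}

Under multinomial resampling, the entries of $a_k$ remain independent given $\bfX$.
No non-degeneracy condition is needed, and three lineages determine the limit, as in the neutral theory.

\begin{prop}\label{prop:multi}
Under multinomial resampling, $\eps_4\le C(\sqrt{\eps_3}+1/N)$ for an absolute constant $C$.
Hence $\eps_3\to0$ in probability is equivalent to (a)--(c) in Theorem~\ref{thm:main}.
If \eqref{eq:mix} holds, then almost surely
\[
\eps_4\le\frac{C\gamma}{N\mu^{3/2}} .
\]
\end{prop}

\begin{rem}
Three lineages do not suffice for general schemes.
Let $N=2^d$ with $d\ge2$, identify $[N]$ with $\mathbb F_2^d$, and take constant fitness and parent-independent mutation.
Let $a_k(x)=W_kx+z_k$, where $W_k$ is a uniform matrix of rank $d-1$ and $z_k$ is an independent uniform vector.
The kernel of $W_k$ contains one non-zero vector, which is uniform.
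Three distinct labels have three distinct differences, so $\eps_3=0$.
Four labels with sum zero keep that property, so whenever two of them merge, the other two merge as well.
Thus $\eps_4=1$.
\end{rem}

\subsection{Sharpness of the threshold}

\begin{thm}\label{thm:sharp}
Fix $\gamma>1$ and $c>0$, and let $\mu=cN^{-2/3}$.
Consider multinomial resampling with three types and $M_k(x,y)=\mu$ for $x\ne y$.
There are deterministic fitness functions satisfying \eqref{eq:mix}, and a fixed $n$, with the following property.
The genealogy of $n$ uniformly sampled particles of generation $0$ does not converge weakly to the Kingman coalescent, under any time change or along any subsequence.
\end{thm}

A model satisfying \eqref{eq:mix} also satisfies it with any smaller $\mu$.
So for fixed $\gamma>1$, \emph{all multinomial models satisfying \eqref{eq:mix} have a Kingman limit if and only if $N^{2/3}\mu_N\to\infty$}.
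The example can be given Lebesgue densities by replacing each type with a unit interval.

The exponent has the following informal explanation.
Two of the types take turns sweeping from frequency about $\mu$.
Each sweep is soft in the sense of \cite{PH06}, and merges a pair of lineages with probability about $1/(N\mu)$.
The third type falls only to frequency about $\sqrt\mu$, and a lineage enters or leaves it with probability about $\sqrt\mu$ per sweep.
These two probabilities balance at $\mu\asymp N^{-2/3}$.
The third type then shelters lineages from mergers, much as a seed bank does \cite{BGKW16}.

\begin{rem}\label{rem:fixed}
Append to this example $\lfloor\log N\rfloor$ most recent generations with constant fitness and uniform, parent-independent mutation.
These generations merge the sample with vanishing probability, so the Kingman limit still fails.
For each \emph{fixed} $j$ and large $N$, however, the lineages are exchangeable after one step.
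Each lineage chooses any given parent with conditional probability at most $\gamma/(N\mu)\to0$, and each pair merges with probability at least $\mu^2/N$ per generation.
Hence $\sup_kc(k)\to0$, multiple mergers are negligible relative to binary ones, and \eqref{eq:old} holds.
All five hypotheses of \cite[Theorem 1]{KJJS} are thus met for fixed $j$, which is why they must be read along starting sequences.
\end{rem}

\appendix
\section{Proofs for particular resampling schemes}\label{app:proofs}

\subsection{Shuffled schemes}

Condition on $\bfX$ and on all the matrices $\rho_k$.
Generations remain independent.
Fix one of them, drop its index, and put $f_i(m):=M_k(X_k(m),X_{k-1}(i))$.
For $I,S\subset[N]$ of equal size, let
\[
Q(I,S):=\sum_{\psi}\ \prod_{i\notin I}\ \sum_m\rho(\psi(i),m)f_i(m),
\]
where $\psi$ ranges over bijections from $[N]\setminus I$ to $[N]\setminus S$.
By Bayes' rule, the probability that the particles $i\in I$ have distinct slots $s_i$ and parents $m_i$ is proportional to
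\begin{equation}\label{eq:post}
Q(I,\{s_i:i\in I\})\prod_{i\in I}\rho(s_i,m_i)f_i(m_i).
\end{equation}
Call the generation \emph{$\Lambda$-regular} if $Q(I,S)\le\Lambda Q(I,S')$ whenever $|I|=|S|=|S'|=4$ and $|S\cap S'|=3$.
Exchanging one slot changes one factor in each term of $Q$, by a ratio of at most $1/\mu$.
So every generation is $\mu^{-1}$-regular.

\begin{proof}[Proof of Theorem~\ref{thm:schemes}]
Let $K=K_N$ and $N\ge12$.
Suppose first that generations $1,\ldots,K$ are $\Lambda$-regular.
Write $P$ for the conditional law given $\bfX$ and $(\rho_k)$, and put
\[
\eta:=\frac{6\Lambda^2\kappa}{(N-3)\mu^{3/2}}.
\]

\emph{One step of one lineage.}
Condition further on the slots $S_0$ and the parents of three particles.
Let
\[
\bar w(m):=\frac1{N-3}\sum_{s\notin S_0}\rho(s,m)\le\frac\kappa{N-3},\qquad\phi_x(m):=\frac{f_x(m)}{\sum_h\bar w(h)f_x(h)}.
\]
By \eqref{eq:post} and regularity, the law of the parent of any fourth particle $x$ lies between $\Lambda^{-1}\bar w\phi_x$ and $\Lambda\bar w\phi_x$.
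By \eqref{eq:mix}, $\min\phi_x\ge\mu\max\phi_x$.
Therefore
\begin{equation}\label{eq:hit}
P(x\text{ shares a parent with one of the three}\mid\cdots)\le\frac{3\Lambda\kappa}{N-3}\max\phi_x\le\eta .
\end{equation}

\emph{Changing one label.}
Consider two quadruples of lineages, started in the same generation, which share three labels and have different fourth labels $x,x'$.
In each generation, first draw the slots and parents of the shared lineages.
Then draw the parents of the other two from a maximal coupling of their conditional laws.
Let $E_1$ be the event that these two choose the same parent.
Let $E_2$ be the event that one of them chooses the parent of a shared lineage.

Put $\Omega=\sum_m\bar w(m)\min\{\phi_x(m),\phi_{x'}(m)\}$, with $x,x'$ the current labels.
Given the moves of the shared lineages, $E_1$ has probability at least $\Omega/\Lambda$.
By \eqref{eq:hit} and Lemma~\ref{lem:overlap}, $E_2$ has probability at most
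\[
\frac{3\Lambda\kappa}{N-3}\big(\max\phi_x+\max\phi_{x'}\big)\le\frac{6\Lambda\kappa}{(N-3)\mu^{3/2}}\,\Omega=\eta\,\frac\Omega\Lambda .
\]
Run the coupling until $E_1$ or $E_2$ occurs, two shared lineages merge, or generation $K$ is reached.
In each step $E_2$ is at most $\eta$ times as likely as $E_1$, and $E_1$ occurs at most once.
So $E_2$ occurs during the run with probability at most $\eta$.
If it does not occur, then either the quadruples have the same first merger, or they coincide and can be continued together, or neither merges by generation $K$.

Thus changing one label changes $P(A_e,\,T\le K)$ by at most $\eta$.
Any two elements of $[N]^4_d$ are connected by eight such changes, through a quadruple disjoint from both.
Permuting the labels, we obtain
\begin{equation}\label{eq:sym}
|P(A_e,\,T\le K)-P(A_f,\,T\le K)|\le8\eta\qquad\text{for all pairs }e,f.
\end{equation}

\emph{Multiple mergers.}
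Suppose a merger among four lineages is not that of a single pair.
Then some three of them contain a merging pair, and the fourth shares a parent with one of those three.
By \eqref{eq:hit}, in each step this is at most $4\eta$ times as likely as a merger of any kind.
Summing over steps gives
\begin{equation}\label{eq:multiple}
\sum_eP(A_e,\,T\le K)\ge P(T\le K)-4\eta .
\end{equation}

\emph{Conclusion.}
Replace the maps $a_k$, $k>K$, by independent Moran steps.
Under Moran steps, the first merger is almost surely a single uniform pair.
By \eqref{eq:sym} and \eqref{eq:multiple}, the modified system satisfies $6P(A_{12})\ge1-52\eta$ for all $(j,\ell)$.
Averaging over $(\rho_k)$, we find that it has
\[
\eps_4\le52\eta+\bbP(\text{some generation }k\le K\text{ is not $\Lambda$-regular}\mid\bfX).
\]
Take $\Lambda=2$.
Then $\eta\to0$, and by Lemma~\ref{lem:clones} the last term has mean at most $CKN^{12}\mu^{-4}e^{-c_0N\mu}$.
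This tends to zero, because $\log K=o(N\mu)$ and eventually $N\mu\ge N^{1/3}$.
If $N\mu^{7/2}/\kappa\to\infty$, take $\Lambda=1/\mu$ instead; then $\eta\to0$ and the last term vanishes.

Theorem~\ref{thm:main} now applies to the modified system.
It has the same genealogy and timescales as the original one up to generation $K$.
By \eqref{eq:horizon}, $\bbE e^{-H(K)}\to0$.
Hence the sample finds its common ancestor before generation $K$ with probability tending to one, and the conclusion transfers to the original system.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
Suppose $w_k(m)>1/N+v_N$, and let $\nu$ be the number of offspring of particle $m$.
Given $X_k$ and all older generations,
\[
1+Nv_N\le\bbE\nu\le1+N\,\bbP(\nu\ge2).
\]
So $b_k$ fails to be injective with conditional probability at least $v_N$.
By Markov's inequality, with probability tending to one, at least half of the generations $1,\ldots,K_N$ satisfy the weight inequality.
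Comparison with Bernoulli trials in forward time shows that, with probability tending to one, at least $N^5$ of the maps $b_1,\ldots,b_{K_N}$ are not injective.

Now condition on $\bfX$ and all the $b_k$, and use \eqref{eq:post} with $|I|=2$ and $\rho(s,\cdot)$ the point mass at $b(s)$.
The probabilities of different ordered pairs of slots differ by a factor of at most $\mu^{-4}$.
So any two lineages merge with probability at least $\mu^4/N^2\ge N^{-14/3}$ whenever $b_k$ is not injective.
Since $N^5N^{-14/3}\to\infty$, \eqref{eq:horizon} follows.
\end{proof}

\subsection{Multinomial resampling}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
Put $\delta_3=\sqrt{\eps_3}+1/N$, which we may assume is small.
By Part~2 of the proof of Theorem~\ref{thm:main}, all pairs eventually merge, and each does so with probability at most $C\delta_3$ per step.
Consider four lineages.
For overlapping pairs $e,f$, the bounds \eqref{eq:ties} and \eqref{eq:stop} hold with $\eps_3$.
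Disjoint pairs move independently in each step before $T$, so
\[
P(T_e=T_f=T)\le C\delta_3P(T_e=T)\le C\delta_3.
\]
Hence $\sum_eP(A_e)\ge1-C\delta_3$, and $|P(A_e)-P(A_f)|\le C\delta_3$ for overlapping $e,f$.
Any two disjoint pairs overlap a common third pair, so $\eps_4\le C\delta_3$.
The equivalence follows because $\eps_3\le2\eps_4$.

Now assume \eqref{eq:mix}.
All rows of $\rho_k$ equal $w_k$, so $\kappa=\gamma$ and every generation is $1$-regular.
Each pair merges with probability at least $\mu^2\sum_mw_k(m)^2\ge\mu^2/N$ per step, so $T<\infty$ almost surely.
Letting $K\to\infty$ in \eqref{eq:sym} and \eqref{eq:multiple} gives $\eps_4\le52\eta$ with $\Lambda=1$.
The case $N<12$ is absorbed into $C$.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In this proof time $t$ runs forwards, and constants depend only on $c$ and $\gamma$.
We construct the model, show that its type frequencies follow a prescribed cycle, and then examine the shape of the genealogy.

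\textbf{Part 1.}
Take types $\{-1,0,1\}$.
Choose $q>1$ and then $\alpha\in(0,1/6)$ such that
\[
q^2\le\gamma(1-3\alpha),\qquad 48\alpha\le(1-q^{-2})/10 .
\]
Let $L$ be the largest integer with $\mu q^{2L}\le\alpha$.
Let $(h_t)$ have period $4L$, moving in unit steps from $0$ to $L$, then to $-L$, and back to $0$.
Define
\[
\pi_t(x):=\frac{q^{h_tx}}{q^{-h_t}+1+q^{h_t}},\qquad\hat\pi_t(x):=\frac{\pi_{t+1}(x)-\mu}{1-3\mu},\qquad g_t(x):=\frac{\hat\pi_t(x)}{\pi_t(x)}.
\]
Since $\mu/\pi_t(x)\le3\alpha$, the vector $\hat\pi_t$ is a probability distribution and the fitness ratios are at most $q^2/(1-3\alpha)\le\gamma$.
Also $\hat\pi_tM=\pi_{t+1}$.

Fix a small $\lambda>0$, and use these fitnesses for $J=\lfloor\lambda N\mu\rfloor$ periods, from time $0$ to time $t_*=4LJ$.
Time $t_*$ is generation $0$.
Before time $0$, let the population be neutral and stationary.

The matrix $\beta_t(y,x):=\hat\pi_t(x)M(x,y)/\pi_{t+1}(y)$ is stochastic.
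For large $N$ and $x\ne y$, its entries lie within a factor of two of $\mu q^{h_{t+1}(x-y)}$.
Summing geometric series gives the following facts about one period.
\begin{enumerate}
\item[(i)] The off-diagonal entries of all the $\beta_t$ sum to at most $1/10$.
\item[(ii)] Those with $|x-y|=1$ sum to at most $C\sqrt\mu$.
\item[(iii)] For some $t$, $\beta_t(-1,1)\ge\alpha/(2q^2)$.
\item[(iv)] $\sum_t1/\min_x\pi_t(x)\le C/\mu$ and $\sum_t1/\pi_t(0)\le C/\sqrt\mu$.
\end{enumerate}
Call a step between $\{0\}$ and $\{-1,1\}$ a \emph{crossing}.
By (ii), a chain with transition probabilities at most $2\beta_t$ makes a crossing during the $J$ periods with probability at most
\begin{equation}\label{eq:cross}
CJ\sqrt\mu\le C\lambda N\mu^{3/2}\le C\lambda .
\end{equation}

\textbf{Part 2.}
Let $p_t$ be the empirical type distribution.
We use the unnormalised particle measure of Feynman--Kac theory \cite{DM04}, setting
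\[
Z_t:=\prod_{0\le s<t}\sum_xp_s(x)g_s(x),\qquad R_t(x):=\frac{Z_tp_t(x)}{\pi_t(x)}.
\]
Then $Z_t=\sum_x\pi_t(x)R_t(x)$ and $Z_{t+1}=\sum_x\hat\pi_t(x)R_t(x)$.
Given the past, $Np_{t+1}(y)$ is binomial with mean $N\pi_{t+1}(y)(\beta_tR_t)(y)/Z_{t+1}$.
Hence $\zeta_{t+1}:=R_{t+1}-\beta_tR_t$ is a martingale difference.

Let $\mathcal G$ be the event that $\|R_t-1\|_\infty\le1/100$ for all $0\le t\le t_*$.
Let $t_1$ be the first time this bound fails, with $t_1=t_*$ on $\mathcal G$.
We claim that, for small $\lambda$,
\begin{equation}\label{eq:good}
\bbP(\mathcal G^c)\le C\lambda+o(1).
\end{equation}

For $t<t_1$, the conditional variance of $\zeta_{t+1}(y)$ is at most $2/(N\pi_{t+1}(y))$, and the binomial mean above is at least $N\mu=cN^{1/3}$.
At time $0$, neutral stationarity gives $\bbE p_0(x)=1/3$ and $\operatorname{Var}p_0(x)\le(1-3\mu)^2\operatorname{Var}p_0(x)+1/N$.
So $\operatorname{Var}p_0(x)\le1/(3N\mu)$.
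By the Chebyshev and Chernoff bounds, the event
\[
\mathcal N:=\big\{\|R_0-1\|_\infty\le N^{-1/9},\ \ \|\zeta_t\|_\infty\le N^{-1/9}\text{ for }1\le t\le t_1\big\}
\]
has probability tending to one.

Put $d_t=R_t(1)-R_t(-1)$.
On $\mathcal N$, for $t<t_1$, fact (ii) gives
\[
|d_{t+1}|\le\big(1-\beta_t(1,-1)-\beta_t(-1,1)\big)|d_t|+C\sqrt\mu+2N^{-1/9}.
\]
By (i) and (iii), the first factor lies in $[0,1]$ and is bounded away from one once per period.
Hence $|d_{t_1}|\le CLN^{-1/9}\to0$.

Each coordinate of $m_t:=\beta_{t_*-1}\cdots\beta_tR_t$ is a martingale, whose increment at time $t+1$ is a weighted average of the coordinates of $\zeta_{t+1}$.
By Jensen's inequality and (iv),
\[
\bbE\big(m_{t_1}(y)-m_0(y)\big)^2\le\frac{CJ}{N\mu}\le C\lambda .
\]
On $\mathcal N$ we have $\|m_0-1\|_\infty=o(1)$ and $\|R_{t_1}-1\|_\infty\le1/2$.
So \eqref{eq:cross} gives $\|m_{t_1}-R_{t_1}\|_\infty\le|d_{t_1}|+C\lambda$.
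On $\mathcal N\setminus\mathcal G$, it follows that $\|m_{t_1}-m_0\|_\infty>1/200$ for small $\lambda$ and large $N$.
Chebyshev's inequality proves \eqref{eq:good}.

\textbf{Part 3.}
Condition on $\bfX\in\mathcal G$.
Then $p_t/\pi_t\in[1/2,2]$ throughout, and $p_{t_*}(0)\in[0.32,0.35]$.
Particles choose their parents independently.
One of type $y$ at time $t+1$ chooses the parental type $x$ with probability
\[
\frac{\beta_t(y,x)R_t(x)}{(\beta_tR_t)(y)}\le2\beta_t(y,x),
\]
and then a uniform particle of that type.

Sample an even number $n\ge40$ of particles.
Let $\mathcal S$ be the event that $\{1\}$ is a block of the first partition with at most $n/2$ blocks.
It occurs if lineage $1$ has not merged by time $0$ and at most $n/2$ lineages remain at that time.

By \eqref{eq:cross}, lineage $1$ has type $0$ throughout $[0,t_*]$ with probability at least $0.32-C\lambda$.
By (iv), it merges while of type $0$ with probability at most
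\[
\sum_t\frac n{Np_t(0)}\le\frac{CnJ}{N\sqrt\mu}\to0 .
\]

It remains to bound the number of lineages at time $0$.
Except with probability $C/n+C\lambda$, at most $0.37n$ sampled particles have type $0$ and at most $0.03n$ sampled lineages make a crossing.
This follows from Chebyshev's and Markov's inequalities.
In that case, at most $0.4n$ lineages have type $0$ at any time.
Call a period \emph{crowded} if, at its more recent end, at least $n/20$ distinct lineages share a type $y\in\{-1,1\}$.
If more than $n/2$ lineages remain at time $0$, then outside the exceptional event all $J$ periods are crowded.

In a crowded period, run $\lceil n/20\rceil$ of these lineages independently.
This does not change the probability that two of them meet.
At the time $t$ with $h_t=-yL$, the number of particles of type $y$ is of order $N\mu$.
By (i), each lineage still has type $y$ at that time with probability at least $1/2$, and is then uniform among those particles.
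Bonferroni's inequality bounds the conditional probability of a merger in the period from below by
\[
\binom{\lceil n/20\rceil}2\frac1{4Np_t(y)}-O_n\big((N\mu)^{-2}\big)\ge\frac{n^2}{CN\mu}
\]
for large $N$.
There are fewer than $n$ mergers in total, so the expected number of crowded periods is at most $CN\mu/n$.
All $J$ periods are therefore crowded with probability at most $C/(n\lambda)$.

Together with \eqref{eq:good}, these bounds give
\[
\liminf_{N\to\infty}\bbP(\mathcal S)\ge0.32-C\lambda-\frac C{n\lambda}\ge0.3,
\]
once $\lambda$ is small and then $n$ is large.
For the Kingman coalescent, the probability of $\mathcal S$ is
\[
\prod_{b=n/2+1}^n\Big(1-\frac2b\Big)=\frac{(n/2)(n/2-1)}{n(n-1)}<\frac14 .
\]
Suppose a time-changed genealogy converged to the Kingman coalescent along a subsequence.
With probability tending to one, it would visit a partition with exactly $n/2$ blocks, which must be the partition defining $\mathcal S$.
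Then $\bbP(\mathcal S)$ would converge to the Kingman value, a contradiction.
\end{proof}

\section{Technical lemmas}

The first lemma is the source of the exponent $3/2$.

\begin{lem}\label{lem:overlap}
Let $w$ be a probability vector, and let $\phi,\phi'$ be positive vectors with $\sum w\phi=\sum w\phi'=1$.
Suppose that $\min\phi\ge\mu\max\phi$ and $\min\phi'\ge\mu\max\phi'$.
Then
\[
\Omega:=\sum_mw(m)\min\{\phi(m),\phi'(m)\}\ge\mu^{3/2}\max\phi .
\]
\end{lem}

\begin{proof}
Let $r=\min\phi$ and $r'=\min\phi'$, which are both at most one.
Then $\Omega\ge\min\{r,r'\}\ge rr'$.
Since $r\le1\le\max\phi'$, we also have $\min\{\phi,\phi'\}\ge r\phi'/\max\phi'$ pointwise.
Hence $\Omega\ge r/\max\phi'\ge\mu r/r'$.
Multiplying the two bounds gives $\Omega\ge\sqrt\mu\,r\ge\mu^{3/2}\max\phi$.
\end{proof}

The second lemma adapts the argument of \cite[Section 3]{FMT}.

\begin{lem}\label{lem:clones}
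Under \eqref{eq:mix}, for $N\geq12$, a given generation of a $\kappa$-shuffled scheme fails to be $2$-regular with probability at most $CN^{12}\mu^{-4}e^{-c_0N\mu}$, where $C,c_0>0$ are absolute constants.
\end{lem}

\begin{proof}
Condition on $X_k$ and $\rho_k$.
Slot $s$ produces an offspring location with law $F_s=\sum_m\rho_k(s,m)M_k(X_k(m),\cdot)$, and $F_s\ge\mu F_{s'}$ for all $s,s'$.
Fix $I,S,S'$ as in the definition of regularity.
Let $P_S$ be the law of $(X_{k-1}(i))_{i\notin I}$ given $\sigma_k(I)=S$.
It is the law of a uniformly shuffled list of independent draws from $F_s$, $s\notin S$, and has density $Q(I,S)/(N-4)!$.

The lists defining $P_S$ and $P_{S'}$ share $N-5$ slots.
Each has one further slot, with law $F$ and $F'$ respectively.
For each shared slot, write
\[
F_s=\tfrac\mu2F+\tfrac\mu2F'+(1-\mu)\tilde F_s,
\]
where $\tilde F_s$ is a probability measure.
Let $Y$ and $Y'$ count the shared slots which use the first and second components.
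Given these counts, the set of slots using the third component is uniform among sets of its size.

Thus $P_S$ and $P_{S'}$ are the images of the laws of $(Y+1,Y')$ and $(Y,Y'+1)$ under one Markov kernel.
Given $(y,y')$, this kernel discards $y+y'-1$ uniformly chosen shared slots, draws from $\tilde F_s$ for the others, adds $y$ draws from $F$ and $y'$ draws from $F'$, and shuffles.
The ratio of the two trinomial masses at $(y,y')$ is $y/y'$.
So for every event $\mathcal E$,
\[
P_S(\mathcal E)\le\tfrac32P_{S'}(\mathcal E)+\bbP\big(Y+1>\tfrac32Y'\big)\le\tfrac32P_{S'}(\mathcal E)+Ce^{-c_0N\mu},
\]
by the Chernoff bound, since $Y$ and $Y'$ are binomial with mean $(N-5)\mu/2$.

For $\mathcal E=\{Q(I,S)>2Q(I,S')\}$ we have $P_{S'}(\mathcal E)\le P_S(\mathcal E)/2$.
Hence $P_S(\mathcal E)\le4Ce^{-c_0N\mu}$.
The actual law of $(X_{k-1}(i))_{i\notin I}$ is a mixture of laws $P_{S''}$, each at most $\mu^{-4}P_S$.
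A union bound over $(I,S,S')$ completes the proof.
\end{proof}

\end{document}
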